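# Confidentiality of Noise-Driven Control Systems with Analytic Output Under Statistically Stealthy Sensor Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well an adversary who reads a sensor exactly, and writes to its noisy channel, can estimate the state of a control loop as the detectability of the attack tends to zero. The horizon is finite, the process noise is nondegenerate, and the output map and noise coefficients are real analytic. The drift and the controller are arbitrary, provided the loop does not explode. Stealth is required against every monitor, including one that sees both ends of the channel. We prove that the optimal error over all adaptive attacks converges to that of a passive observer with an explicit list of virtual sensors, and that one family of probes attains this limit for every system. For quadratic outputs, exposure of the plant state reduces to a Kalman rank test in which the noise covariance replaces the plant dynamics. Finally, consider attacks of small detectability $\delta$ that are updated every $\Delta$ seconds. As $\Delta\to0$, the best error for a first-order virtual sensor that is locally hidden from eavesdroppers has exact order $(\Delta/\delta^2)^{1/6}$.

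## 1. Introduction

Many attacks on cyber-physical systems presuppose knowledge of the state of the loop. When the sensor does not reveal that state, an adversary with write access to the sensor channel can try to acquire it by probing. Probing leaves traces, so the basic question is how much can be learned while those traces stay negligible.

Manaa, van de Wouw and Chong (2026) raise this question for a linear plant with a quadratic output. They inject a signal built from an estimate of the output gradient, and call it stealthy if the origin remains exponentially stable. In their noise-free model the state tends to zero whatever the adversary knows, and a stable loop may still raise an alarm. We therefore let noise keep the state uncertain, and we measure stealth by the performance of the best statistical test, in the spirit of Bai et al. (2017) and Khazraei and Pajic (2022).

In this setting the question has an exact answer. An almost undetectable probe reveals the derivative of the output along the direction in which the channel enters the plant. The process noise then turns each revealed function into further ones. No adaptive or randomized attack of vanishing detectability obtains anything beyond the resulting list. In particular, probing that acts only through the drift gives no advantage in this limit.

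Earlier work covers neighboring questions. For linear Gaussian loops, Umsonst and Sandberg (2021) show that an eavesdropper asymptotically recovers the controller state if and only if the controller has no poles outside the unit circle. Chong (2022) treats deterministic nonlinear loops by intermittent probing, with practical stability as the stealth criterion. The theory of nonlinear observability (Hermann and Krener, 1977; Sussmann, 1979) describes what unrestricted inputs reveal. None of these works identifies what an active adversary can learn under a statistical stealth constraint.

Our attack combines three known ideas. High-frequency injection produces a Lie derivative of the output as a virtual measurement (Combes et al., 2016). Weak random signs are hard to detect in Gaussian noise (Bash et al., 2013), especially when bandwidth is unlimited (Wang, 2019), and covert sensing of linear systems was studied by Goeckel et al. (2017). The quadratic variation of an output is an additional measurement (Picard, 1993; see Yor, 1979, for quadratic forms of Brownian motion). The main new step is the converse, which shows that these mechanisms exhaust the adversary's options.

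Under Assumptions 1 and 2 below, we contribute the following.

- We find the limiting optimal estimation error of every bounded function of the closed-loop trajectory (Theorem 5).
- For quadratic outputs, we give a necessary and sufficient rank test for exposure of the plant state. We also identify architectures in which stealthy probing is useless (Corollaries 6 and 7).
- For first-order virtual sensors that are locally hidden from eavesdroppers, we find the sharp trade-off between detectability, update rate and accuracy (Theorem 8).

Section 2 sets up the model. Section 3 constructs the attack, and Section 4 proves its optimality. Section 5 gives an example and Section 6 concludes. The longer proofs are in the appendix.

We write $\partial\phi$ for the Jacobian of $\phi$, $[X,X']$ for quadratic covariation, $\mathrm{TV}$ for total variation distance and $\mathbb W$ for Wiener measure. A process written without a time argument means its whole path.

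## 2. Problem Formulation

### 2.1 Problem setup and challenges

On a fixed interval $[0,T]$, the plant state $x\in\mathbb R^n$ obeys

$$dx=b_t\,dt+g(x)\,dv+\sigma(x)\,dw,\qquad y=h(x),\tag{1}$$

$$dv=a\,dt+dv^0.\tag{2}$$

The process noise $w\in\mathbb R^n$ and the channel noise $v^0\in\mathbb R^m$ are independent standard Brownian motions, and $a$ is the attack. Thus $v$ is the total disturbance on the sensor channel. The matrix $g=[g_1\ \cdots\ g_m]$ is the direct path from that channel to the plant.

The drift $b_t$ contains the remaining plant and controller dynamics. It is a progressively measurable functional of $(\omega,x,v)$, where $\omega$ collects the controller's initial state and private randomness. The pair $(\omega,x(0))$ is independent of the noises.

**Assumption 1 (System regularity).**

1. The maps $h,g,\sigma$ are real analytic, and $g,\sigma,\sigma^{-1}$ are bounded.
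2. The initial state $x(0)$ has an everywhere positive density.
3. Along all continuous paths, $\int_0^T|b_t|^2dt<\infty$. With $a=0$, the loop has a weak solution on $[0,T]$.

Our main example is the loop of Manaa et al. (2026) with noise added:

$$\begin{aligned}dx&=A_px\,dt+B_p(C_cx_c\,dt+D_c\,d\tilde y)+\sigma\,dw,\qquad y=x^\top Qx,\\ dx_c&=A_cx_c\,dt+B_c\,d\tilde y,\qquad d\tilde y=y\,dt+dv.\end{aligned}\tag{3}$$

Here $Q=Q^\top$, $\sigma$ is constant and $g=B:=B_pD_c$. Quadratic feedback can escape in finite time under Gaussian noise. We therefore allow any safety override of the plant drift that ensures Assumption 1(3).

Let $P$ be the attack-free law of $(\omega,x,v)$, with expectation $\mathbb E$. Let $P_0$ be this law when also $b=0$. The drift has finite energy under both laws, so $P$ and $P_0$ have the same null sets (Liptser and Shiryaev, 2001, Ch. 7).

**Remark 1.** For a bounded progressively measurable functional $u$ of $x$, define the *shift*

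$$\mathcal T_u(\omega,x,v)=\Big(\omega,\,x,\,v+\int_0^\cdot u\,dt\Big).$$

Every shift preserves null sets. Indeed, under $P_0$ we have $dx=g\,(dv+u\,dt)+\sigma\,(dw-\sigma^{-1}gu\,dt)$, and Girsanov's theorem applies. Consequently, composition with $\mathcal T_u$ preserves convergence in probability.

### 2.2 The proposed approach

Put $\Sigma=gg^\top+\sigma\sigma^\top$ and

$$L_{g_i}\phi=\partial\phi\,g_i,\qquad \Gamma(\phi,\psi)=\partial\phi\,\Sigma\,\partial\psi^\top .$$

Itô's formula gives

$$[\phi(x),v_i]_t=\int_0^tL_{g_i}\phi(x)\,ds,\qquad[\phi(x),\psi(x)]_t=\int_0^t\Gamma(\phi,\psi)(x)\,ds.\tag{4}$$

Let $\mathcal O$ be the smallest set of functions that contains the components of $h$ and is closed under $\Gamma$ and every $L_{g_i}$. This set is countable. We call its elements *virtual sensors* and denote their record by

$$S=\big(\phi(x(t)):\ \phi\in\mathcal O,\ 0\le t\le T\big).$$

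Unlike the classical observation space, $\mathcal O$ does not involve the drift.

Let $\mathcal O_0\subset\mathcal O$ be generated from $h$ by $\Gamma$ alone. By (4), an eavesdropper already knows the paths of the functions in $\mathcal O_0$. The adversary does not know $v$, so the other elements of $\mathcal O$ call for probing.

### 2.3 Adversary capabilities and objectives

**Assumption 2 (Adversary).** The adversary knows the model, reads $y$ exactly, and holds a random key $\theta$ independent of the initial data and the noises. The attack $a$ is any progressively measurable functional of $(\theta,y)$ whose energy $\int_0^T|a|^2dt$ is bounded by a constant. That constant may depend on the attack.

By Girsanov's theorem, the attacked law $P^a$ of the trajectory and the key has density

$$Z(\theta,y,v)=\exp\Big(\int_0^Ta^\top dv-\tfrac12\int_0^T|a|^2dt\Big)$$

with respect to $P\otimes P_\theta$. Write $\bar Z=\int Z\,dP_\theta$. The *detectability* of the attack is

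$$\delta(a)=\tfrac12\,\mathbb E|\bar Z-1|.$$

For every test based on $(\omega,x,v)$, the false-alarm and miss probabilities sum to at least $1-\delta(a)$. Since $\bar Z$ depends only on $(y,v)$, a monitor that sees both ends of the channel attains this bound.

Let the secret $F$ be a bounded measurable real function of $(\omega,x,v)$.

**Objective 1 (Stealth).** Keep $\delta(a)\le\delta$.

**Objective 2 (Estimation).** Choose an estimate $\hat F(\theta,y)$ that minimizes $\mathbb E^a(F-\hat F)^2$.

We denote the infimum over such attacks and estimates by $\mathrm{mse}_\delta(F)$. A possibly unbounded quantity $F$ is *exposed* if $\mathrm{mse}_\delta(\arctan F)=0$ for every $\delta>0$.

## 3. Inducing Observability Stealthily

Let $\Delta_j=2^{-j}T$. For $0\le k<2^j$, the Haar function $H_{jk}$ equals $\Delta_j^{-1/2}$ on the first half of $[k\Delta_j,(k+1)\Delta_j)$, equals $-\Delta_j^{-1/2}$ on the second half, and vanishes elsewhere. For a path $X$, put $X_{jk}=\int H_{jk}\,dX$. Under $P$, the components $v^i_{jk}$ are independent standard normal variables.

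With independent uniform signs $\theta_{jk}\in\{-1,1\}^m$, the attack is

$$a=\sum_{j=j_0}^{j_1}\kappa_j\sum_k\theta_{jk}H_{jk},\qquad\kappa_j=2^{-j/3}.\tag{5}$$

It uses no knowledge of the system.

**Lemma 1.** For every $j_1\ge j_0$, the attack (5) satisfies $4\delta(a)^2\le\exp(3m\,2^{-j_0/3})-1$.

*Proof.* Averaging over the signs gives $\bar Z=\prod_{i,j,k}e^{-\kappa_j^2/2}\cosh(\kappa_jv^i_{jk})$. Each factor has second moment $\cosh(\kappa_j^2)\le e^{\kappa_j^4/2}$. Hence

$$\log\mathbb E\bar Z^2\le\frac m2\sum_{j\ge j_0}2^{-j/3}\le3m\,2^{-j_0/3}.$$

The Cauchy–Schwarz inequality gives $4\delta(a)^2\le\mathbb E\bar Z^2-1$. ∎

Given the trajectory, the signs are independent under $P^a$, with

$$\mathbb E^a[\theta^i_{jk}\mid\omega,x,v]=\tanh(\kappa_jv^i_{jk}).\tag{6}$$

Each sign is thus a very noisy reading of the channel disturbance. Define $\tilde P$ by drawing the trajectory from $P$ and then drawing signs at all levels according to (6). On the trajectory and the levels $j_0,\dots,j_1$,

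$$dP^a=\bar Z\,d\tilde P,\qquad\mathrm{TV}(P^a,\tilde P)=\delta(a).\tag{7}$$

**Lemma 2.** For every $j_0$, the record $S$ is $\tilde P$-almost surely a function of $y$ and the signs at levels $j\ge j_0$.

*Proof.* See Appendix A.1. ∎

## 4. Limits of Stealthy State Estimation

### 4.1 What the key cannot reveal

The energy of (5) diverges as $j_1\to\infty$, so stealth does not make an attack small. Our converse uses a different property: for fixed $y$, the function $\log Z$ is affine in $v$, even for an adaptive attack.

**Lemma 3.** Let $|F|\le1$ and $\delta(a_k)\to0$, and let $\hat F_k$ be any estimates. There is a bounded function $\Lambda$ of $(y,v)$ such that $\Lambda\circ\mathcal T_u=\Lambda$ almost surely for every shift, and

$$\liminf_k\mathbb E^{a_k}(F-\hat F_k)^2\ge\mathbb E(F-\Lambda)^2.$$

*Proof.* We may assume that $|\hat F_k|\le1$ and that the lower limit is a limit. Given the trajectory, the key has law $\rho_k=(Z_k/\bar Z_k)P_\theta$. Put $\Lambda_k=\int\hat F_k\,d\rho_k$, which is a function of $(y,v)$. By Jensen's inequality,

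$$\mathbb E^{a_k}(F-\hat F_k)^2\ge\mathbb E[\bar Z_k(F-\Lambda_k)^2]\ge\mathbb E(F-\Lambda_k)^2-8\delta(a_k).$$

Along a subsequence, $\Lambda_k$ converges weakly in $L^2(P)$ to a function $\Lambda$ of $(y,v)$. Weak lower semicontinuity of the norm gives the stated inequality.

Now fix a shift. It changes neither $a_k$ nor $\hat F_k$. By Remark 1 and approximation with elementary integrands,

$$Z_k\circ\mathcal T_u=Z_k\exp\Big(\int_0^Ta_k^\top u\,dt\Big)\quad\text{almost surely}.$$

The geometric mean of $Z_k$ and $Z_k\circ\mathcal T_u$ is therefore $Z_k\circ\mathcal T_{u/2}$. So the Hellinger affinity of $\rho_k$ and $\rho_k\circ\mathcal T_u$ equals

$$\alpha_k=\frac{\bar Z_k\circ\mathcal T_{u/2}}{\sqrt{\bar Z_k\cdot(\bar Z_k\circ\mathcal T_u)}}.\tag{8}$$

Stealth gives $\bar Z_k\to1$ in probability. By Remark 1, the two shifted terms also tend to one. Hence

$$|\Lambda_k\circ\mathcal T_u-\Lambda_k|\le2\sqrt{1-\alpha_k^2}\to0\quad\text{in probability}.$$

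The $\Lambda_k$ are uniformly bounded, so they converge weakly against every integrable function. Since $\mathcal T_u$ preserves null sets, $\Lambda_k\circ\mathcal T_u$ converges weakly to $\Lambda\circ\mathcal T_u$. The invariance follows. ∎

### 4.2 Splitting the channel disturbance

It remains to identify the shift-invariant functions of $(y,v)$. We split $v$ into a part that the virtual sensors determine and a remainder that, up to a density, is independent of them.

**Lemma 4.** Under $P$, there are a continuous semimartingale $J$ and a continuous symmetric matrix process $R$ with the following properties.

1. Both are adapted to $x$ and are almost surely functions of $S$. Moreover, $cI\preceq R\preceq I$ for a constant $c>0$.
2. For $V=\int_0^\cdot R^{-1}(dv-dJ)$, the law of $(S,V)$ is absolutely continuous with respect to $\nu\otimes\mathbb W$ for some probability measure $\nu$.

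*Proof.* See Appendix A.2. ∎

No constant-rank condition is imposed. This matters for quadratic outputs, where trajectories can cross the set on which the rank of $\partial\mathcal O$ drops.

### 4.3 Achieving both stealth and optimal estimation

**Theorem 5.** Under Assumptions 1 and 2, every bounded secret $F$ satisfies

$$\lim_{\delta\downarrow0}\mathrm{mse}_\delta(F)=\mathbb E\big(F-\mathbb E[F\mid S]\big)^2.\tag{9}$$

The attacks (5) approach this value. In particular, a quantity is exposed if and only if it is almost surely a function of $S$.

*Proof.* Assume $|F|\le1$. The limit exists by monotonicity.

*Upper bound.* Fix $j_0$. By Lemma 2 and martingale convergence, $\mathbb E[F\mid S]$ is the $L^2(\tilde P)$ limit, as $j_1\to\infty$, of functions of $y$ and the signs at levels $j_0,\dots,j_1$. These functions are bounded by one, and we use them as estimates. By (7), passing from $\tilde P$ to $P^a$ changes the error by at most $4\delta(a)$. Let $j_0\to\infty$ and apply Lemma 1.

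*Lower bound.* It suffices to show that the function $\Lambda$ of Lemma 3 is a function of $S$. Since $v=J+\int R\,dV$, we can write $\Lambda=\lambda(S,V)$ almost surely.

Let $\mathbb H$ be the countable group of paths $e$ with $e(0)=0$ whose derivatives are finite rational combinations of Haar basis functions. For $e\in\mathbb H$, the shift with $u=R\dot e$ maps $(S,V)$ to $(S,V+e)$. By Remark 1 and Lemma 3, almost surely

$$\lambda(S,V+e)=\Lambda\quad\text{for all }e\in\mathbb H.$$

For $\gamma\in\mathbb R$, put

$$E=\{(s,\mathsf v):\lambda(s,\mathsf v+e)\le\gamma\text{ for all }e\in\mathbb H\}.$$

Then $\{\Lambda\le\gamma\}=\{(S,V)\in E\}$ almost surely, and every section $E_s$ is invariant under $\mathbb H$.

Such a section has Wiener measure zero or one. Indeed, its conditional probability given the first $k$ Haar coordinates is invariant under $\mathbb Q^k$, hence constant almost everywhere, and martingale convergence applies. Thus $E$ agrees $\nu\otimes\mathbb W$-almost everywhere with a set that depends on $s$ alone. By Lemma 4, the event $\{\Lambda\le\gamma\}$ is almost surely determined by $S$. This holds for all rational $\gamma$, which completes the proof. ∎

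**Remark 2.** If $\delta(a)=0$, the affinity (8) equals one. Then $\int a^\top u\,dt=0$ for every $u$, so $a=0$. The value at $\delta=0$ is therefore the eavesdropper's error, which can be strictly larger than (9).

**Corollary 6 (Quadratic output).** Consider (3) under Assumptions 1 and 2. Put $\Sigma_w=\sigma\sigma^\top$ and

$$\mathcal K=\operatorname{im}\,\big[\,QB\quad(Q\Sigma_w)QB\quad\cdots\quad(Q\Sigma_w)^{n-1}QB\,\big].$$

1. The quantity $c^\top x(T)$ is exposed if and only if $c\in\mathcal K$. Hence the whole plant state is exposed if and only if $(Q\Sigma_w,QB)$ is controllable.
2. An eavesdropper cannot determine any nonzero linear function of $x(T)$.
3. If $(A_c,B_c)$ is controllable, no nonzero linear function of $x_c(T)$ is exposed.

*Proof.* Let $q_j=x^\top Q(\Sigma Q)^jx$ and $\ell_j=B^\top Q(\Sigma Q)^jx$. Then $h=q_0$ and

$$\Gamma(q_i,q_j)=4q_{i+j+1},\qquad L_Bq_j=2\ell_j,\qquad\Gamma(q_i,\ell_j)=2\ell_{i+j+1}.$$

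The remaining operations give constants, so $S$ is equivalent to the record of all $q_j$ and $\ell_j$. The coefficient vectors of the $\ell_j$ span the controllable subspace of $(Q\Sigma,QB)$. This subspace is $\mathcal K$, because $Q\Sigma=Q\Sigma_w+QBB^\top$ differs from $Q\Sigma_w$ by a feedback. Sufficiency in (1) follows.

For necessity, choose coordinates with $\Sigma=I$. Then $\mathcal K$ is invariant under the symmetric matrix $Q$. Let $U$ equal $I$ on $\mathcal K$ and $-I$ on $\mathcal K^\perp$. This orthogonal map preserves every $q_j$ and $\ell_j$. It also preserves null sets of paths, since under $P_0$ the state is a Brownian motion with a positive initial density. If $c^\top x(T)$ is a function of $S$, then $c^\top Ux(T)=c^\top x(T)$ almost surely, so $c\in\mathcal K$. The same argument with $U=-I$ proves (2).

For (3), a deterministic shift leaves $S$ unchanged and adds $\int_0^Te^{A_c(T-t)}B_cu\,dt$ to $x_c(T)$. By controllability, this vector is arbitrary. ∎

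**Corollary 7 (Useless probing).** In each of the following cases, the limit (9) equals the error of a passive eavesdropper for every bounded $F$:

1. $g=0$, as with a strictly proper controller;
2. $h$ is linear and $g,\sigma$ are constant, however nonlinear the drift;
3. the adversary reads only $dY=h(x)\,dt+\epsilon\,dw'$, where $\epsilon>0$ is fixed, $w'$ is an independent Brownian motion, and the monitor may also use $Y$.

*Proof.* In the first two cases, every element of $\mathcal O$ is constant or lies in $\mathcal O_0$. Hence $y$ determines $S$. In the third, apply Theorem 5 to the state $(x,Y)$ with output $Y$ and an independent Gaussian $Y(0)$. All additional virtual sensors are constant. ∎

### 4.4 Trade-off at a finite update rate

Call an attack *$\Delta$-digital* if it is constant between consecutive points of the grid $T-\Delta\mathbb N$, with each value chosen at the start of its interval. Call an analytic function $\varphi$ *locally hidden* if $\partial\varphi\notin\operatorname{span}\partial\mathcal O_0$ on a set of positive measure.

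**Theorem 8.** Let Assumptions 1 and 2 hold. Fix $q\in(0,1)$ and a real analytic function $\varphi$. There are $c,C,\delta_0>0$ such that, for each $\delta\in(0,\delta_0]$ and all sufficiently small $\Delta$, the following hold with $\varepsilon=(\Delta/\delta^2)^{1/6}$.

1. If $\varphi=L_{g_i}h_l$, some $\Delta$-digital attack with $\delta(a)\le\delta$ achieves
$$P^a\big(|\hat\varphi-\varphi(x(T))|\le C\varepsilon\big)\ge1-q.$$
The estimate uses only the key and the grid samples of $y$.

2. If $\varphi$ is locally hidden, every $\Delta$-digital attack with $\delta(a)\le\delta$ and every estimate $\hat\varphi(\theta,y)$ satisfy
$$P^a\big(|\hat\varphi-\varphi(x(T))|\le c\varepsilon\big)\le q.$$

*Proof.* See Appendix A.3. ∎

## 5. Illustrative Example

The example of Manaa et al. (2026) has $n=2$, $Q=\frac12I$, $B_p=[1,1]^\top$ and $D_c=1$. We consider its noisy version (3).

First let $\Sigma_w=\operatorname{diag}(s_1,s_2)$. Two virtual sensors are

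$$L_Bh=x_1+x_2,\qquad\Gamma(h,L_Bh)=(s_1+2)x_1+(s_2+2)x_2.$$

If $s_1\ne s_2$, these determine $x$. An attack of arbitrarily small detectability then estimates the entire plant state to any accuracy, although an eavesdropper cannot determine either coordinate.

If $s_1=s_2$, the adversary learns $x_1+x_2$ and $|x_1-x_2|$, but $x_1-x_2$ is not exposed. The matrix $A_p$ plays no part in either conclusion. Setting $D_c=0$ removes the whole advantage of probing, by Corollary 7.

Now let $\Sigma_w=3I-BB^\top$. Then $\Gamma(h,h)=6h$, so $\mathcal O_0$ consists of multiples of $h$ and $x_1+x_2$ is locally hidden. Both parts of Theorem 8 apply to this function. Halving its error scale requires a 64-fold update rate. Keeping that scale at one tenth of the detectability requires a 100-fold rate.

## 6. Conclusion

For analytic loops with nondegenerate process noise, a sensor attack of vanishing detectability is worth exactly the virtual sensors $\mathcal O$. For quadratic outputs, this reduces exposure of the plant state to a rank test. The attacks remain stealthy against any weaker monitor, whereas the impossibility results need a monitor with trusted access to the loop. We do not settle monitors that see only the received signal, degenerate process noise, or the exact error at a fixed positive detectability.

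## Appendix A

### A.1 Proof of Lemma 2

Let $X,X'$ be continuous semimartingales under $P$, and let $t/T$ be dyadic. Sums below run over $k<t/\Delta_j$.

Write $d_1,d_2$ and $d_1',d_2'$ for the increments of $X$ and $X'$ on the two halves of the support of $H_{jk}$. Then

$$\Delta_jX_{jk}X'_{jk}=2(d_1d_1'+d_2d_2')-(d_1+d_2)(d_1'+d_2').$$

Realized covariations converge in probability, so

$$\Delta_j\sum_kX_{jk}X'_{jk}\to[X,X']_t.\tag{10}$$

Consider the correlator

$$C_j=\frac{\Delta_j}{\kappa_j}\sum_kX_{jk}\theta^i_{jk}.$$

Given the trajectory, its variance under $\tilde P$ is at most $(\Delta_j/\kappa_j^2)\,\Delta_j\sum_kX_{jk}^2$. This tends to zero in probability by (10). By (6) and $|\tanh z-z|\le|z|^3$, its conditional mean differs from $\Delta_j\sum_kX_{jk}v^i_{jk}$ by at most

$$\kappa_j^2\Big(\Delta_j\sum_kX_{jk}^2\Big)^{1/2}\Big(\Delta_j\sum_k(v^i_{jk})^6\Big)^{1/2}.$$

This also tends to zero in probability. Hence $C_j\to[X,v_i]_t$ in probability.

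Call $\phi$ *known* if the path $\phi(x)$ is almost surely a function of $y$ and the signs at levels $j\ge j_0$. The components of $h$ are known. If $\phi$ and $\psi$ are known, the two limits above recover both integrals in (4). The integrands are continuous, so $L_{g_i}\phi$ and $\Gamma(\phi,\psi)$ are known. By induction, every element of $\mathcal O$ is known. ∎

### A.2 Proof of Lemma 4

The assertions are invariant under an equivalent change of measure, so we work under $P_0$. We use two classical facts.

- The zero set of a nonzero analytic function on a connected analytic manifold is a countable union of analytic submanifolds of positive codimension (Bierstone and Milman, 1988).
- A diffusion with bounded, smooth, uniformly elliptic coefficients and an initial density almost surely avoids any given smooth submanifold of codimension at least two (see Friedman, 1976, Ch. 11).

*Step 1: local coordinates.* Let $r$ be the maximal rank of $\partial\mathcal O$. If $r=0$, take $J=0$ and $R=I$. Otherwise choose $\Psi=(\psi_1,\dots,\psi_r)$ in $\mathcal O$ with

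$$\mu=\partial\psi_1\wedge\dots\wedge\partial\psi_r\not\equiv0.$$

The set $\Omega_0=\{\mu\ne0\}$ is open, dense and of full measure. On it, the row space $\mathcal C$ of $\partial\Psi$ contains $\partial\phi$ for every $\phi\in\mathcal O$.

Let $\Omega$ be the open set of points near which $\mathcal C$ extends to an analytic subbundle of rank $r$. Such extensions are unique by density. Near a hypersurface $\{s=0\}$ on which $\mu$ vanishes, write $\mu=s^k\mu'$, with $\mu'$ not identically zero on that hypersurface. The form $\mu'$ is decomposable by continuity, so it extends $\mathcal C$ wherever $\mu'\ne0$.

The complement of $\Omega$ therefore lies in countably many submanifolds of codimension at least two. Almost surely, $x$ stays in $\Omega$.

The Frobenius condition for $\mathcal C$ holds on $\Omega_0$, and hence on $\Omega$. Cover $\Omega$ by countably many coordinate boxes $(\xi,\xi')$ in which the rows of $\partial\xi$ span $\mathcal C$. Choose each box relatively compact in a larger such box.

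On a box, every $\phi\in\mathcal O$ and the matrix $\Gamma(\xi,\xi)$ depend on $\xi$ only. To check this, note that near a point of $\Omega_0$ the map $\xi$ is a function of $\Psi$. The chain rule and $\Gamma(\psi_i,\psi_j)\in\mathcal O$ show that the $\xi'$-derivatives in question vanish there. By density they vanish on the box.

*Step 2: the splitting.* On $\Omega$, let the rows of $C$ be a basis of $\mathcal C$ and put

$$\vartheta=g^\top C^\top(C\Sigma C^\top)^{-1}C,\qquad R=(I-\vartheta g)^{1/2}.$$

Neither depends on the basis. Since $C^\top(C\Sigma C^\top)^{-1}C\preceq\Sigma^{-1}$,

$$I\succeq I-\vartheta g\succeq I-g^\top\Sigma^{-1}g=\big(I+g^\top(\sigma\sigma^\top)^{-1}g\big)^{-1}\succeq c^2I.\tag{11}$$

Set $R=I$ off $\Omega$. Define $R_t=R(x(t))$ and the Stratonovich integral $J=\int\vartheta(x)\circ dx$. From $\vartheta\Sigma C^\top=g^\top C^\top$ we obtain, in any box,

$$d[v-J,v-J]=R^2dt,\qquad d[v-J,\xi(x)]=0.\tag{12}$$

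*Step 3: measurability.* On $\Omega_0$, take $C=\partial\Psi$. Then $\vartheta=K\,\partial\Psi$, where $K=(\partial\Psi\,g)^\top\Gamma(\Psi,\Psi)^{-1}$. While $x\in\Omega_0$,

$$dJ=K\,d\big(\Psi(x)\big)+\tfrac12\sum_l\Gamma(K_{\cdot l},\psi_l)\,dt.$$

The entries of $K$, $R^2$ and $\Gamma(K_{\cdot l},\psi_l)$ are rational functions of elements of $\mathcal O$. Membership in $\Omega_0$ is determined by $\det\Gamma(\Psi,\Psi)$.

The state has a density at each time, so it spends zero time outside $\Omega_0$. Since $J$ is an Itô process, $J=\int1_{\Omega_0}(x)\,dJ$, and this is a function of $S$. The same holds for $R_t$ at almost every time, and then at every time by continuity.

*Step 4: absolute continuity.* An *itinerary* consists of:

- a grid $t_j=jT/k$;
- a box with first coordinate $\xi^{(j)}$ for each interval $[t_j,t_{j+1}]$;
- for each interior grid point, a rational ball on which $\xi^{(j)}$ is an analytic function of $\xi^{(j-1)}$.

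Let $A$ be the event that $x$ stays in the prescribed boxes and lies in the prescribed balls at the grid points. There are countably many such events. By compactness of the path, they cover almost all trajectories.

Fix one. Until the itinerary is violated, define $M$ on $[t_j,t_{j+1}]$ by $M(0)=0$ and

$$d\xi^{(j)}=\Gamma(\xi^{(j)},\xi^{(j)})^{1/2}\,dM.\tag{13}$$

By (12) and Lévy's characterization, $(M,V)$ is a standard Brownian motion plus a bounded drift up to that time. Afterwards, continue the pair with independent Brownian increments. By Girsanov's theorem, under an equivalent measure the continued pair is a Brownian motion independent of $x(0)$.

The coefficient in (13) is a Lipschitz function of $\xi^{(j)}$ alone. Extend it to a globally Lipschitz function and apply pathwise uniqueness on successive intervals. On $A$, all paths $\xi^{(j)}$, and hence $S$, then agree with a measurable function of $(x(0),M)$.

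Thus the law of $(S,V)$ restricted to $A$ is absolutely continuous with respect to $\nu_A\otimes\mathbb W$ for some probability measure $\nu_A$. Take $\nu$ to be a convex combination of all the $\nu_A$ with positive weights. ∎

### A.3 Proof of Theorem 8

Both parts use a final window $[T-\tau,T]$, with $\tau=N\Delta\to0$ and $N\to\infty$. The symbol $o(1)$ refers to $\Delta\to0$ at fixed $\delta$, uniformly over the attacks. Constants do not depend on $\delta$.

Let $p_t$ be the density process of $P$ with respect to $P_0$. The law $P_\tau=p_{T-\tau}P_0$ switches off the drift in the window, and $\mathrm{TV}(P,P_\tau)=o(1)$. Let $P^a_\tau$ be its attacked version. Then

$$1-\mathrm{TV}(P^a,P^a_\tau)=\mathbb E_0[\bar Z\min(p_T,p_{T-\tau})]\ge1-\mathrm{TV}(P,P_\tau)-\delta(a).\tag{14}$$

Hence an attack with $\delta(a)\le\delta$ has detectability at most $3\delta$ in the modified loop, once $\Delta$ is small.

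**Part (1).** Take $N=\lceil\varepsilon^2/\Delta\rceil$ and $\kappa^4=\delta^2/(mN)$. On the $k$th interval of the window, inject $\kappa\Delta^{-1/2}\theta_k$ with independent uniform signs. Inject nothing earlier. As in Lemma 1, $\mathbb E\bar Z^2\le e^{\delta^2/2}$, so $\delta(a)\le\delta$.

Let $d_k$ denote the increment over the $k$th interval, and put

$$\hat\varphi=\frac1{N\kappa\sqrt\Delta}\sum_k\theta^i_k\,d_ky_l.$$

As in (7), at a cost of $\delta+o(1)$ in probability we may draw the trajectory from $P_\tau$ and then draw signs with means $\tanh(\kappa\,d_kv_i/\sqrt\Delta)$. Localize $x$ to a large ball.

Since $\delta\sqrt N\ge\varepsilon^{-2}$, the conditional variance of $\hat\varphi$ is $O_P(1/(N\kappa^2))=O_P(\varepsilon^2)$. Its conditional mean is

$$\frac1\tau\sum_kd_kv_i\,d_ky_l+O_P(\kappa^2)=\frac1\tau\int_{T-\tau}^T\varphi(x)\,dt+O_P\big(N^{-1/2}+\sqrt\Delta\big),$$

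by Itô's product formula and isometry. The average on the right is $\varphi(x(T))+O_P(\sqrt\tau)$. Every error is $O_P(\varepsilon)$, which proves the claim for $\delta_0\le q/4$.

**Part (2).** Put $q'=q/8$ and require $\delta_0\le q'/10$. Let $N=\lceil\gamma\varepsilon^2/\Delta\rceil$, with $\gamma>0$ chosen below.

*Step 1: stealth bounds the energy.* We adapt the energy test of Bash et al. (2013). In the window, set

$$dU=dv-g^\top\Sigma^{-1}dx,\qquad\Xi=I-g^\top\Sigma^{-1}g\succeq c_0I,$$

where the bound comes from (11).

Under $P_\tau$, the processes $\int\Sigma^{-1/2}dx$ and $\int\Xi^{-1/2}dU$ are independent Brownian motions, and the first drives $x$. Condition on the key, the past before the window and the whole path $x$. The increments $d_kU$ are then independent centered Gaussian vectors, with covariances $\Xi_k\succeq c_0\Delta I$.

The attack values $a_k$ are fixed by this conditioning, and $Z$ is proportional to $\exp(\sum_ka_k^\top d_kU)$. Under $P^a_\tau$, the increments therefore acquire means $\Xi_ka_k$. So

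$$\chi=\sum_k(d_kU)^\top\Xi_k^{-1}d_kU$$

is conditionally chi-square with $mN$ degrees of freedom. Its noncentrality is at least $c_0\mathcal E$, where $\mathcal E=\int_{T-\tau}^T|a|^2dt$.

The probability of $\{\chi>mN\}$ increases with the noncentrality. By the central limit theorem, noncentrality $s\sqrt{2mN}$ with $s\le1$ raises it by at least $s/3-o(1)$. Choose $s=10\delta/q'$. Since detectability is at most $3\delta$, for small $\Delta$,

$$P^a_\tau(\mathcal E>\mathcal E_0)\le q',\qquad\mathcal E_0=C_1\delta\sqrt N,\quad C_1=\frac{10\sqrt{2m}}{c_0q'}.\tag{15}$$

*Step 2: localization.* By analyticity, there is an open set of full measure on which $\partial\mathcal O_0$ has maximal rank $r_0$ and $\partial\varphi$ lies outside its span. Choose a compact subset $K$ of this set and a constant $C_2$ so that, for small $\Delta$, the event

$$x(T-\tau)\in K,\qquad\sup_{T-\tau\le t\le T}|x(t)-x(T-\tau)|\le C_2\sqrt\tau\tag{16}$$

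has $P_\tau$-probability at least $1-q'$. This is possible because $x(T)$ has a density and $g,\sigma$ are bounded. Its $P^a_\tau$-probability is at least $1-q'-3\delta$.

Cover $K$ by finitely many relatively compact coordinate boxes $\zeta=(\xi,\varphi,\xi'')$, where $\xi$ consists of $r_0$ elements of $\mathcal O_0$. In each box, $h$ and $\Gamma(\xi,\xi)$ depend only on $\xi$.

Condition on the key and the past before the window, with $x(T-\tau)\in K$. Choose a box that contains a ball of fixed radius around this point, whose coordinates we call $\zeta_0$. Stop when the energy exceeds $\mathcal E_0$ or the displacement bound in (16) fails. Until then,

$$d\zeta=\big(\beta(\zeta)+G(\zeta)a\big)dt+D(\zeta)\,dW.\tag{17}$$

Here $W$ is a Brownian motion, $\beta$ and $G$ are smooth, and $D$ is the lower triangular Cholesky factor of $\Gamma(\zeta,\zeta)$. The first $r_0$ rows of $D$ depend only on $\xi$.

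*Step 3: comparison.* Replace the drift in (17) by $G(\zeta_0)a$. Extend $D$ and $h$ beyond the box by coordinatewise projection onto its closure, so that this comparison model is defined on the whole window.

Before stopping, $|G(\zeta)-G(\zeta_0)|=O(\sqrt\tau)$. By Girsanov's theorem, the relative entropy of the two stopped laws is at most

$$C_3(\tau+\tau\mathcal E_0)=C_3C_1\gamma^{3/2}+o(1).$$

By Pinsker's inequality, we can fix $\gamma$ so that their total variation distance is at most $q'+o(1)$.

In the comparison model, solve for $\xi$ one grid interval at a time. This shows that $\xi$, $a$ and $\hat\varphi$ are functions of $W_1,\dots,W_{r_0}$. On the event that no stop occurs,

$$\varphi(x(T))=A+c_*\big(W_{r_0+1}(T)-W_{r_0+1}(T-\tau)\big)+e.$$

Here $A$ is a function of $W_1,\dots,W_{r_0}$, and the diagonal entry $c_*=D_{r_0+1,r_0+1}(\zeta_0)$ is bounded away from zero. The remainder $e$ is a component of the stopped integral $\int(D(\zeta)-D(\zeta_0))\,dW$, so its $L^2$ norm is $O(\tau)$.

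The Gaussian increment is independent of $(A,\hat\varphi)$. The probability of no stop and an error at most $c'\sqrt\tau$ is therefore at most $2c'/c_*+o(1)$. Choose $c'$ so that this is at most $q'+o(1)$.

Adding the contributions of (14), (15), (16) and Step 3 gives

$$P^a\big(|\hat\varphi-\varphi(x(T))|\le c'\sqrt\tau\big)\le4q'+4\delta+o(1)<q.$$

Since $\tau\ge\gamma\varepsilon^2$, the claim holds with $c=c'\sqrt\gamma$. ∎
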